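# How Slow Must an Action Be? A Sharp Duration Threshold for Identifying Hierarchical Latent Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An action usually lasts for many frames, and the Hierarchical Action Learning (HAL) model of Huang et al. uses this difference in speed to separate latent actions from visual variables. Its identifiability argument, however, rests on injective operators and never compares the two speeds. We ask whether slowness can replace injectivity, and how much slowness is needed. Suppose that the action is held with probability at least $1-\varepsilon$ at each frame, and that changing one frame changes the density of the next by a factor of at most $\Lambda$. We prove that actions with distinct visual dynamics are block-wise identifiable if $(1+\Lambda)\varepsilon<1$, and that this guarantee fails if $(1+\Lambda)\varepsilon>1$. No injectivity, rank, genericity or parametric assumption is needed. The action space is arbitrary, and a frame may be a single bit. For $K$ action classes, $4K-1$ frames suffice. We also show that fast visual mixing in total variation is not enough, and that holding the action cannot be replaced by an unknown deterministic transition.

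## 1. Introduction

Weakly-supervised action segmentation has to locate actions without frame-level labels. It therefore matters whether the distribution of the video determines the latent actions.

Several theories give conditions under which it does. Operator-based results assume that certain conditional distributions define injective operators or full-rank matrices [2–5]. Results on switching models restrict the visual dynamics to Gaussian or exponential families [7–9]. HAL [1] follows the first route. It also introduces *pseudo-states*, which carry one action across several frames.

These conditions leave the intuition behind HAL untested. If slow variables are easier to identify, sufficient slowness should make the other assumptions unnecessary. This is not obvious, because persistence in a video has two sources: the action persists, and each frame affects the next. The action boundaries are hidden, so the second source cannot be studied within a single segment.

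We therefore ask: **how long must an action last for its slowness alone to identify it?** The answer is $1+\Lambda$ frames on average, where $\Lambda$ bounds the likelihood ratio that one frame exerts on the next. Longer mean durations give identifiability on arbitrary action spaces (Theorem 1), and from a finite window for finitely many actions (Theorem 2). If any shorter mean duration is allowed, a continuum of different models generates the same video (Theorem 3).

## 2. Related Works

### 2.1 Weakly-Supervised Action Segmentation

Transcript-based methods align a list of actions with the frames, for example by Viterbi decoding [12] or boundary alignment [13]. HAL adds a two-layer generative model and penalizes fast changes in the upper layer, in the tradition of slow feature analysis [14]. CtrlNS [10] identifies discrete regimes through sparsity, assuming that two adjacent frames determine the regime. We study the generative model of HAL without transcripts.

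### 2.2 Causal Representation Learning

HAL and CHiLD [2] build on the operator diagonalization of Hu and Schennach [3]. Hu and Shum [4] and Higgins and Jochmans [5] allow dependence between consecutive observations, under injectivity or rank conditions. Gassiat et al. [11] allow general state spaces when the observation is the state plus independent noise.

Two results are closest to ours. Alexandrovich et al. [6] identify hidden Markov models whose emission distributions are merely distinct. They assume finitely many states, an ergodic full-rank transition matrix, and no direct dependence between frames. Balsells-Rodas et al. [8] allow such dependence and use a holding condition like ours. They assume finitely many regimes, analytic Gaussian dynamics, and a likelihood margin between regimes.

## 3. Preliminaries

### 3.1 Data Generation Process

In [1], the action $c_t$ evolves autonomously, the visual variable $v_t$ depends on its own past and on the action, and the frame is $x_t=g(v_t)$ with $g$ invertible. We use the frame itself as the coordinate for $v_t$. This changes neither likelihood ratios nor total variation distances.

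A *model* is then a stationary Markov chain $(c_t,x_t)_{t\in\mathbb Z}$ generated by

$$c_t\sim Q(c_{t-1},\cdot),\qquad x_t\sim p(y\mid x_{t-1},c_t)\,dy. \tag{1}$$

The action space $\mathcal C$ is a standard Borel space, and $\pi$ is the law of $c_t$. The frame space $\mathcal X$ is a separable metric space with a $\sigma$-finite reference measure $dy$ of full support. The density $p$ is jointly measurable, and we call $p(\cdot\mid\cdot,c)$ the *mechanism* of action $c$. When $\mathcal C$ is finite, every action is taken to have positive probability.

### 3.2 Problem Statement

An estimated model, marked with hats, has the same frame space but its own action space. We ask when equality of the laws of the frames forces the two action processes to agree up to relabeling.

## 4. Approach

### 4.1 Pseudo-States and Visual Memory

A pseudo-state represents the same action as its predecessor. We express this by $Q(c,\{c\})\ge 1-\varepsilon$, which says that every action has mean duration at least $1/\varepsilon$. The distribution of the next action is unrestricted, and segments of length one are allowed.

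We measure visual memory by the ratios $p(y\mid x,c)/p(y\mid x',c)$. These compare two previous frames under the *same* action. Different actions may be arbitrarily similar or dissimilar.

### 4.2 Frame Operators

Let $H=L^1(\pi)$, with real scalars. For frames $x,y$, define

$$Q\varphi(c)=\int\varphi(c')\,Q(c,dc'),\qquad D(x,y)\varphi(c)=p(y\mid x,c)\varphi(c),\qquad L(x,y)=QD(x,y).$$

Let $\alpha_y(\varphi)=\mathbb E[\varphi(c_0)\,p(y\mid x_{-1},c_0)]$. Write $O_x\varphi$ for the list of numbers

$$\alpha_{y_0}\big(L(y_0,y_1)\cdots L(y_{k-1},y_k)\varphi\big), \tag{2}$$

indexed by all $k\ge0$ and all frame sequences ending in $y_k=x$. For $\varphi=1$, expression (2) is the joint density of $k+1$ frames.

The video thus involves $Q$ and $D$ only through their products along paths. The task is to separate the two factors.

### 4.3 Comparison with Existing Methods

Our guarantee differs from earlier ones in three ways.

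1. Compared with [1–5], it needs no injectivity or rank condition on the observations.
2. Compared with [6], it allows dependent frames and infinitely many actions.
3. Compared with [7–9], it needs no distributional family, analyticity or margin.

In exchange, we assume a gap between the timescales. The earlier results remain useful without this gap, and several allow shorter windows or feedback from frames to actions.

## 5. Theoretical Analysis

**Definition 1 (Block-wise Identifiability).** Two models are *equivalent* if there is a Borel bijection $h$, between sets of full measure in their action spaces, such that $(x_t,h(c_t))_t$ and $(\hat x_t,\hat c_t)_t$ have the same law. Actions are *block-wise identifiable* in a class if any two of its models with the same law of frames are equivalent.

Equivalent models give the same posterior distribution of action boundaries for almost every video.

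**Definition 2 (Invariant Family).** Closed subspaces $(G_x)_{x\in\mathcal X}$ of $H$ form an *invariant family* if $L(x,y)G_y\subseteq G_x$ for all $x,y$.

### 5.1 Separation of Action and Visual Dynamics

**Lemma 1 (Separation).** *Suppose a model satisfies the following assumptions.*

- ***A1 (Regular Density).*** *We have $0<p\le M<\infty$, and $p(y\mid x,c)$ is continuous in $(x,y)$ for each $c$.*
- ***A2 (Held Actions).*** *We have $Q(c,\{c\})\ge1-\varepsilon$ for all $c$, where $0<\varepsilon<1/2$.*
- ***A3 (Timescale Gap).*** *One of the following holds.*
  - *(a) We have $p(y\mid x,c)\le\Lambda\,p(y\mid x',c)$ for all $x,x',y,c$, and*
  $$(1+\Lambda)\varepsilon<1.$$
  - *(b) The same ratio bound holds at one frame $y=x_*$. Moreover, $\frac12\int|p(y\mid x,c)-p(y\mid x',c)|\,dy\le\rho$ for all $x,x',c$, and*
  $$(1+\Lambda)\varepsilon+\rho<1.$$

*Then every invariant family is constant in $x$, and its common subspace is preserved by $Q$ and by every $D(x,y)$.*

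**Intuition and Proof Sketch.** When frames are skipped, visual memory decays faster than any component of action memory. A signed combination of skip lengths therefore isolates a slow operator $S$. Splittings of this kind go back to Simon and Ando [15].

The difficulty is that $S$ might lose information. We show by a telescoping estimate that $S$ differs from a positive multiplication operator by a relative error below one. Under (a), the error is at most $\frac{\Lambda-1}{(\Lambda+1)(1-2\varepsilon)}$, which gives the threshold. The proof is in Sections A.2 and A.3.

### 5.2 Identifiability of Latent Action Variables

**Theorem 1 (Slowness Identifies Actions).** *Suppose two models satisfy A1–A3 with the same alternative, the same constants and, in case (b), the same frame $x_*$. If their frames have the same law, then the joint processes of frames and mechanisms,*

$$\big(x_t,\;p(\cdot\mid\cdot,c_t)\big)_{t\in\mathbb Z},$$

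*have the same law. The models are equivalent if both also satisfy:*

- ***A4 (Distinct Mechanisms).*** *Different actions have different mechanisms.*

**Proof Sketch.** Consider the pairs $(\varphi,\hat\varphi)$ that have equal posterior means after every video ending in $x$. They form an invariant family for the disjoint union of the two models. By Lemma 1, we may apply $D$ repeatedly without letting the action move. This yields every joint moment of the mechanisms. See Section A.4.

### 5.3 Identifiability from Finitely Many Frames

With finitely many actions, the two models need not share their constants. If the number of actions is not overestimated, the estimate needs no bound on its visual memory.

**Theorem 2 (Finitely Many Actions).** *Let the true model have $K<\infty$ actions and satisfy A1, A2, A3(a) and A4. Let the estimated model have $\hat K<\infty$ actions and satisfy A1 and A2 with constant $\hat\varepsilon$. Suppose that either*

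1. *$\hat K\le K$ and $(1+\Lambda)\hat\varepsilon<1$; or*
2. *the estimated model satisfies A3(a) with its own constants, and A4.*

*If the laws of $2(K+\hat K)-1$ adjacent frames agree, then $\hat K=K$ and the models are equivalent.*

Linear growth in $K$ is necessary. The assumptions include mixtures of $K$ Bernoulli sequences, with $Q=I$ and $\Lambda=1$, and these require $2K-1$ observations [20].

**Proof Sketch.** Lemma 1 shows that the true model is a minimal linear realization of the video. As in classical realization theory [17], the two models then differ by a change of basis, which here may depend on the frame. Slowness removes this dependence. See Section A.5.

### 5.4 Sharpness of the Threshold

**Theorem 3 (Sharpness).** *Fix $0<\varepsilon<1/2$. Under each of the following constraints, there is a continuum of pairwise inequivalent models with the same law of frames. All have two actions and binary frames, and satisfy A1, A2 and A4.*

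1. *All likelihood ratios in A3(a) are at most $\Lambda$, for any prescribed $\Lambda$ with $(1+\Lambda)\varepsilon>1$.*
2. *All total variation distances in A3(b) are at most $\rho$, for any prescribed $\rho>0$.*

Part 2 shows that arbitrarily slow actions and arbitrarily fast visual mixing do not by themselves give identifiability.

**Proof Sketch.** We attach an action process to a given Markov video by the intertwining construction of Diaconis and Fill [18] (see also [19]), and vary the strength of the link. See Section A.6.

## 6. Case Studies

**One-bit frames.** Let $\mathcal X=\{0,1\}$, and let the action be the pair $(p(1\mid0),p(1\mid1))\in[\frac14,\frac34]^2$. Then $\Lambda=3$, so Theorem 1 identifies this continuous action whenever $\varepsilon<1/4$. An operator from action distributions to the law of a finite window has finite rank here, so it cannot be injective.

**Gaussian visual noise.** Let $x_t=F(x_{t-1},c_t)+\mathcal N(0,\sigma^2I)$, where $F$ is measurable, continuous in the frame, and bounded in norm by $b$. At $x_*=0$ we can take $\Lambda=e^{b^2/(2\sigma^2)}$. We can also take $\rho=2\Phi(b/\sigma)-1$, with $\Phi$ the standard normal distribution function. Thus A3(b) holds for $\varepsilon<(1-\rho)/(1+\Lambda)$, whatever the dimension of the action.

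**Deterministic pseudo-states.** HAL describes transitions between pseudo-states as deterministic but unknown. This weaker property cannot replace A2, even when there is no visual memory.

**Proposition 1.** *There are an automorphism $\psi$ of the torus $\mathbb T^2$ and smooth mechanisms satisfying A1 and A4, with $\Lambda=1$, that have the following property. For every $\varepsilon\in[0,1]$, the model with uniform $\pi$ and $Q(c,\cdot)=(1-\varepsilon)\delta_{\psi(c)}+\varepsilon\pi$ generates independent uniform frames.*

The proof is in Section A.7.

## 7. Summary

Slowness can replace injectivity in the two-layer model of action videos, and the critical mean duration is $1+\Lambda$ frames. This threshold concerns the whole class, so particular models with shorter actions may still be identifiable. We do not settle the equality case $(1+\Lambda)\varepsilon=1$ or give estimation rates.

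---

# Supplementary Material

## A. Proof

### A.1 Useful Theorems and Lemmas

**Runge's theorem** [21]. If a compact subset of $\mathbb C$ has connected complement, every function holomorphic near it is a uniform limit of polynomials on it.

**Lusin–Souslin theorem** [22]. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse on that image.

Throughout, $\lambda=1-2\varepsilon$, and $\|\cdot\|$ denotes the norm of $H$ or the operator norm. By A2, $Q=(1-\varepsilon)I+\varepsilon R$ for a Markov kernel $R$ that preserves $\pi$. Both $Q$ and $R$ are contractions of $H$. Hence

$$\|I-Q\|\le1-\lambda,\qquad Q^{-1}=\sum_{j\ge0}(I-Q)^j,\qquad\|Q^{-1}\|\le\lambda^{-1}. \tag{3}$$

**Lemma 2 (Cancellation).** *Let $\nu$ be a bounded, strictly positive measurable function on $\mathcal C$. Let $T$ be a linear operator on $H$ with $\|T\varphi-\nu\varphi\|\le\kappa\|\nu\varphi\|$ for all $\varphi$, where $\kappa<1$. If $T$ preserves a closed subspace $G$, then*

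1. *$TG$ is dense in $G$;*
2. *$T\varphi\in G$ implies $\varphi\in G$.*

*Proof.* The subspace $\nu H$ is dense. The map $\nu\varphi\mapsto T\varphi-\nu\varphi$ therefore extends to an operator $X$ with $\|X\|\le\kappa$. Thus $T=(I+X)\nu$ has dense range. For $z>0$,

$$T+z=\Big(I+X\frac{\nu}{\nu+z}\Big)(\nu+z),\qquad\text{so}\qquad\|(T+z)^{-1}\|\le\frac1{(1-\kappa)z}.$$

For large $z$, the Neumann series shows that $(T+z)^{-1}$ preserves $G$. Expanding the resolvent around $z$ extends this property to every $z'$ with $|z'-z|<(1-\kappa)z$. It therefore holds for all $z>0$.

The operators $z(T+z)^{-1}$ are uniformly bounded. As $z\downarrow0$, they tend to zero on the dense range of $T$, since

$$z(T+z)^{-1}T\varphi=z\varphi-z^2(T+z)^{-1}\varphi.$$

They thus tend to zero on every vector, and

$$T(T+z)^{-1}\varphi=(T+z)^{-1}T\varphi\longrightarrow\varphi.$$

The first expression proves claim 1, and the second proves claim 2. ∎

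### A.2 The Slow Part of the Frame Operators

Skipping $n-1$ frames gives the operator

$$L_n(x,y)\varphi=\int L(x,y_1)\cdots L(y_{n-1},y)\varphi\;dy_1\cdots dy_{n-1},\qquad L_1=L.$$

The integral converges absolutely, because $L_n(x,y)|\varphi|\le MQ^n|\varphi|$.

**Lemma 3 (Slow Part).** *Under A1–A3, there are a frame $x_*$, a measurable $\nu:\mathcal C\to(0,M]$, a bounded linear operator $S$, and constants $0<\gamma<\lambda$, $\kappa<1$ and $B<\infty$ such that*

$$\|L_n(x,x_*)-Q^nS\|\le B\gamma^n,\qquad\|S\varphi-\nu\varphi\|\le\kappa\|\nu\varphi\| \tag{4}$$

*for all $x\in\mathcal X$, $n\ge1$ and $\varphi\in H$.*

*Proof.* The gap inequalities in A3 are strict, so we may assume $\Lambda>1$ and $\rho>0$. In case (a), choose any frame $x_*$.

Let $\mathcal B$ consist of the bounded measurable functions $f(c,x)$ that are continuous in $x$. Define

$$\|f\|_*=\int\sup_x|f(c,x)|\,\pi(dc),\qquad Pf(c,x)=\int p(y\mid x,c)f(c,y)\,dy.$$

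Suprema over $x$ are measurable by separability, and $P$ preserves $\mathcal B$ by Scheffé's lemma. The operator $P$ fixes functions of $c$ alone. Letting $Q$ act on the first argument, we have $Q\mathcal B\subseteq\mathcal B$ and $\|Qf\|_*\le\|f\|_*$.

In each case below we define a *center* $\bar f(c)$. It lies between $\inf_xf(c,x)$ and $\sup_xf(c,x)$, and it commutes with multiplication by bounded functions of $c$. Let $\nu$ be the center of $p(x_*\mid x,c)$. The ratio bound gives $0<\nu\le M$.

Fix a bounded $\varphi$ and define recursively

$$f_0(c,x)=p(x_*\mid x,c)\varphi(c),\qquad u_j=\bar f_j,\qquad r_j=f_j-u_j,\qquad f_{j+1}=PQr_j.$$

Then $u_0=\nu\varphi$, and induction gives

$$L_n(x,x_*)\varphi=\big[Q(PQ)^{n-1}f_0\big](\cdot,x)=\sum_{j<n}Q^{n-j}u_j+(Qr_{n-1})(\cdot,x).$$

Put

$$S\varphi=\sum_{j\ge0}Q^{-j}u_j,\qquad e_j=\|r_j\|_*,\qquad \tau_n=\sum_{j\ge n}\lambda^{n-j}\|u_j\|.$$

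We will show that $\tau_1<\infty$. By (3), the series for $S\varphi$ then converges, and

$$\|L_n(x,x_*)\varphi-Q^nS\varphi\|\le e_{n-1}+\tau_n,\qquad\|S\varphi-\nu\varphi\|\le \tau_1/\lambda. \tag{5}$$

*Case (a).* Take $\bar f=\frac12(\sup_xf+\inf_xf)$ and $\theta=\frac{\Lambda-1}{\Lambda+1}$. The condition $(1+\Lambda)\varepsilon<1$ is equivalent to $\theta<\lambda$.

Fix $f\in\mathcal B$ and $c$, and let $s=\sup_x|f(c,x)|$. Write $m+d$ and $m-d$ for the supremum and infimum of $Pf(c,\cdot)$. Applying the ratio bound to the nonnegative functions $s\pm f$ gives

$$s\pm m+d\le\Lambda(s\pm m-d).$$

Equivalently,

$$|m|+d/\theta\le s. \tag{6}$$

This is a form of the hypothesis-testing inequalities for bounded likelihood ratios used in differential privacy [16].

Apply (6) to $f=Qr_{j-1}$ and integrate over $c$. This gives

$$\|u_j\|+e_j/\theta\le e_{j-1}\qquad(j\ge1).$$

The ratio bound also gives $e_0\le\theta\|\nu\varphi\|$. Hence $e_{n-1}\le\theta^n\|\nu\varphi\|$. Since $\theta<\lambda$, we can bound $\tau_n$ by a telescoping sum:

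$$\tau_n\le\sum_{j\ge n}\theta^{n-j}\|u_j\|\le\sum_{j\ge n}\big(\theta^{n-j}e_{j-1}-\theta^{n-j-1}e_j\big)\le e_{n-1}.$$

Thus (5) gives the required estimates with $\gamma=\theta$ and $\kappa=\theta/\lambda$.

*Case (b).* Write $\operatorname{osc}f=\sup_xf-\inf_xf$. The total variation bound gives $\operatorname{osc}Pf\le\rho\operatorname{osc}f$. The intervals $[\inf_xP^kf,\sup_xP^kf]$ are nested, so $\bar f=\lim_kP^kf$ exists and does not depend on $x$. This center is linear and satisfies $\overline{Pf}=\bar f$.

Since $\bar r_j=0$, we have $\sup_x|r_j|\le\operatorname{osc}r_j$ and

$$u_{j+1}=\overline{Qr_j}=\varepsilon\,\overline{Rr_j}.$$

Moreover, $\operatorname{osc}r_0\le(\Lambda-1)\nu|\varphi|$ and $\operatorname{osc}r_{j+1}\le\rho\,Q(\operatorname{osc}r_j)$. Therefore

$$e_j\le(\Lambda-1)\rho^j\|\nu\varphi\|,\qquad\|u_{j+1}\|\le\varepsilon e_j.$$

The gap condition in A3(b) says that $\kappa:=\varepsilon(\Lambda-1)/(\lambda-\rho)$ lies in $(0,1)$. Summing a geometric series gives $\tau_n\le\kappa\lambda\rho^{n-1}\|\nu\varphi\|$. Thus (5) gives the required estimates with $\gamma=\rho$.

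In both cases $\gamma<\lambda$, so $S\varphi=\lim_nQ^{-n}L_n(x,x_*)\varphi$. In particular, $S$ is linear, although the center in case (a) is not. It extends from bounded functions to $H$ by density. ∎

### A.3 Proof of Separation of Action and Visual Dynamics

Let $(G_x)$ be an invariant family, and put $G=\bigcap_xG_x$. For all $x,y$ and $n\ge1$,

$$L_n(x,y)G_y\subseteq G_x,\qquad QG\subseteq G_x. \tag{7}$$

Indeed, $L_n(x,y)\varphi$ for $\varphi\in G_y$, and $Q\varphi=\int L(x,y)\varphi\,dy$ for $\varphi\in G$, are absolutely convergent integrals of elements of $G_x$. By Fubini's theorem, they are annihilated by every element of $L^\infty(\pi)$ that annihilates $G_x$. They therefore lie in $G_x$.

By (3) and (7), both $Q$ and $Q^{-1}$ preserve $G$.

*Step 1: $SG_{x_*}\subseteq G$.* Choose $\gamma<\gamma'<\lambda'<\lambda$. The discs

$$\Delta_0=\{|z|\le\gamma'\},\qquad\Delta_1=\{|z-1|\le1-\lambda'\}$$

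are disjoint. Apply Runge's theorem to the function equal to $0$ near $\Delta_0$ and to $1/z$ near $\Delta_1$, and multiply by $z$. We obtain polynomials $q_k(z)=\sum_{n\ge1}a_{kn}z^n$ that converge uniformly to $0$ on $\Delta_0$ and to $1$ on $\Delta_1$. By conjugation symmetry, their coefficients may be taken real.

Cauchy's estimates at $0$ give $\sum_n|a_{kn}|\gamma^n\to0$. Cauchy's estimates at $1$, together with $\|Q-I\|<1-\lambda'$, give $\|q_k(Q)-I\|\to0$. By (4),

$$\Big\|\sum_na_{kn}L_n(x,x_*)-S\Big\|\le B\sum_n|a_{kn}|\gamma^n+\|q_k(Q)-I\|\,\|S\|\longrightarrow0.$$

By (7), $S$ maps $G_{x_*}$ into $G_x$ for every $x$.

*Step 2: $G_{x_*}=G$.* We have $SG_{x_*}\subseteq G\subseteq G_{x_*}$. By (4) and Lemma 2, the first space is dense in the last. Since $G$ is closed, the claim follows.

*Step 3: $G_x=G$ for all $x$.* We now have

$$D(x_*,x)G_x=Q^{-1}L(x_*,x)G_x\subseteq G.$$

In particular, $D(x_*,x)$ preserves $G$. It is multiplication by a bounded, strictly positive function. Claim 2 of Lemma 2, with $\kappa=0$, gives $G_x\subseteq G$.

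Finally, every $D(x,y)=Q^{-1}L(x,y)$ preserves $G$. This proves Lemma 1. ∎

### A.4 Proof of Identifiability of Latent Action Variables

The joint density of $k+1$ frames is

$$\mathbb E\Big[p(y_0\mid x_{-1},c_0)\prod_{t=1}^kp(y_t\mid y_{t-1},c_t)\Big].$$

It is continuous by A1. Equality of laws therefore gives $O_x1=\hat O_x1$ for every $x$.

Form the *union model* on $\mathcal C\sqcup\hat{\mathcal C}$ by choosing one of the two models with a fair coin. It satisfies A1–A3. Its function space is $H\oplus\hat H$, on which all operators act componentwise. Define the closed subspaces

$$G_x=\{(\varphi,\hat\varphi):O_x\varphi=\hat O_x\hat\varphi\}.$$

The list $O_xL(x,y)\varphi$ is a sublist of $O_y\varphi$, so these subspaces form an invariant family. By Lemma 1, they all equal one space $G$, which contains $(1,1)$ and is preserved by $Q\oplus\hat Q$ and by every $D(x,y)\oplus\hat D(x,y)$.

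Choose a dense sequence $(a_i,b_i)$ in $\mathcal X^2$, and encode each mechanism by

$$\mathbf m(c)=\big(p(b_i\mid a_i,c)\big)_{i\ge1}\in[0,M]^{\mathbb N}.$$

Let $F_0,\dots,F_n$ be polynomials in finitely many coordinates, and put

$$\varphi=(F_0\circ\mathbf m)\,Q\Big((F_1\circ\mathbf m)\,Q\big(\cdots Q(F_n\circ\mathbf m)\big)\Big).$$

Define $\hat\varphi$ in the same way. The invariance properties give $(\varphi,\hat\varphi)\in G$, so $\alpha_x(\varphi)=\hat\alpha_x(\hat\varphi)$ for all $x$. Integrating over a Borel set $A\subseteq\mathcal X$ yields

$$\mathbb E\Big[1_A(x_0)\prod_{t=0}^nF_t(\mathbf m(c_t))\Big]=\mathbb E\Big[1_A(\hat x_0)\prod_{t=0}^nF_t(\hat{\mathbf m}(\hat c_t))\Big].$$

By the Stone–Weierstrass theorem, $(x_0,\mathbf m(c_0),\dots,\mathbf m(c_n))$ has the same law in both models.

Given $x_0$ and $c_0,\dots,c_n$, the next $n$ frames have density $\prod_{t=1}^np(x_t\mid x_{t-1},c_t)$. By continuity, $p(y\mid x,c)$ is the limit, as $k\to\infty$, of the first coordinate of $\mathbf m(c)$ whose pair $(a_i,b_i)$ is within $1/k$ of $(x,y)$. The conditional density is thus the same measurable function of the frames and the codes in both models. Together with stationarity, this proves the first assertion of Theorem 1.

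Under A4, the Borel maps $\mathbf m$ and $\hat{\mathbf m}$ are injective. They send $\pi$ and $\hat\pi$ to the same measure. By the Lusin–Souslin theorem, $h=\hat{\mathbf m}^{-1}\circ\mathbf m$ is a Borel bijection between sets of full measure, and it gives the equivalence. ∎

### A.5 Proof of Identifiability from Finitely Many Frames

*Step 1: The window determines the whole law.* Work in the union model, which has $N=K+\hat K$ actions. Put

$$F_x^0=\operatorname{span}\{1\},\qquad F_x^{n+1}=\sum_yL(x,y)F_y^n.$$

These spaces increase with $n$, because $\int L(x,y)1\,dy=1$. If none of them grows at step $n$, none grows later.

Every $L(x,y)$ is invertible by A1 and A2, so $\dim F_x^{n+2}\ge\max_y\dim F_y^{n+1}$. Let $d_n=\min_x\dim F_x^n$. If some space grows at step $n$, it follows that $d_{n+2}\ge d_n+1$. Since $d_0=1$ and $d_n\le N$, all the spaces are constant from $n=2N-2$ onward.

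Equality of the laws of $2N-1$ frames means that the functional $(\varphi,\hat\varphi)\mapsto\alpha_x(\varphi)-\hat\alpha_x(\hat\varphi)$ vanishes on $F_x^{2N-2}$ for every $x$. It then vanishes on every $F_x^n$, so all joint densities agree.

*Step 2: The true model is minimal.* Now form the spaces $F_x=\bigcup_nF_x^n$ in the true model alone. Both $(F_x)$ and $(\ker O_x)$ are invariant families. By Lemma 1, these spaces are preserved by all the $D(x,y)$. By A4, those matrices and the identity generate the algebra of all diagonal matrices.

Since $1\in F_x$, we get $F_x=\mathbb R^K$. If $\ker O_x$ were nonzero, it would contain a coordinate vector, on which $\alpha_x$ is positive. Hence $O_x$ is injective.

Each list $O_xL(x,y_1)\cdots L(y_{n-1},y_n)1$ consists of joint densities, and so equals its estimated counterpart. These lists span the $K$-dimensional range of $O_x$, which is therefore contained in the range of $\hat O_x$. Thus $\hat K\ge K$.

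In case 1, this gives $\hat K=K$. In case 2, the same equality follows by symmetry. After exchanging the models if necessary, we then have $\hat\varepsilon\le\varepsilon$, which reduces case 2 to case 1.

The two ranges are now equal, so there are invertible matrices $T_x$ with $O_xT_x=\hat O_x$. Restrict $O_yT_y=\hat O_y$ to sequences ending in $(x,y)$, and use the injectivity of $O_x$. Together with $O_x1=\hat O_x1$, this gives

$$L(x,y)T_y=T_x\hat L(x,y),\qquad T_x1=1. \tag{8}$$

*Step 3: $T_x$ does not depend on $x$.* By (8), $D(x,y)T_y=Q^{-1}T_x\hat Q\hat D(x,y)$, whose entries are absolutely integrable in $y$. By A3(a), their absolute integrals are bounded uniformly in $x$. Integrating gives

$$T_x\hat Q=Q\int D(x,y)T_y\,dy, \tag{9}$$

so $T_x$ is bounded in $x$.

Write $(T\hat\varphi)(c,x)=(T_x\hat\varphi)(c)$. Iterating (9) gives

$$T\hat\varphi=(QP)^n\,T\hat Q^{-n}\hat\varphi.$$

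As before, we may assume $\Lambda>1$. Applying (6) to a function minus its center shows that $P$ contracts oscillation in $x$ by the factor $\theta$. The operator $Q$ does not increase the largest oscillation over actions. In the maximum norm, $\hat Q^{-n}$ has norm at most $(1-2\hat\varepsilon)^{-n}$. Therefore

$$\max_c\operatorname{osc}(T\hat\varphi)\le\text{const}\cdot\Big(\frac{\theta}{1-2\hat\varepsilon}\Big)^n\longrightarrow0,$$

because $(1+\Lambda)\hat\varepsilon<1$. Hence $T_x$ is a constant matrix $T$.

*Step 4: $T$ is a permutation.* Equations (8) and (9) give $QT=T\hat Q$ and $D(x,y)T=T\hat D(x,y)$. So $T(c,\hat c)\ne0$ forces $c$ and $\hat c$ to have the same mechanism. By A4, each column of $T$ has at most one nonzero entry. Since $T$ is invertible and $T1=1$, it is a permutation matrix. Finally, $\alpha_xT=\hat\alpha_x$ matches the stationary laws. This proves Theorem 2. ∎

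### A.6 Proof of Sharpness of the Threshold

Let actions and frames take values in $\{-1,1\}$. For $0<a<1$, set

$$Q(c,c')=\frac{1+\lambda cc'}2,\qquad p_a(y\mid x,c)=\frac{(1+\lambda xy)(1+ayc)}{2(1+\lambda axc)}.$$

The probabilities $p_a$ are positive and sum to one over $y$. The action is held with probability $1-\varepsilon$. The two mechanisms differ because $\lambda a\ne a$. Thus A1, A2 and A4 hold.

Start from $\Pr(c_0=c,x_0=x)=(1+acx)/4$. We claim that

$$\Pr(x_0,\dots,x_n,\;c_n=c)=\frac12\prod_{t=1}^n\frac{1+\lambda x_{t-1}x_t}2\;\cdot\;\frac{1+ax_nc}2. \tag{10}$$

Applying $Q$ changes the last factor to $(1+\lambda ax_nc)/2$. Multiplication by $p_a(x_{n+1}\mid x_n,c)$ then gives (10) for $n+1$, which proves the claim by induction.

By (10), the model is stationary, and its frames form the symmetric Markov chain with flip probability $\varepsilon$, whatever the value of $a$. Equivalence preserves $|\mathbb E[c_tx_t]|=a$, so the models are pairwise inequivalent.

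Their likelihood ratios are

$$\frac{p_a(y\mid y,c)}{p_a(y\mid-y,c)}=\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\lambda ayc}{1+\lambda ayc}\ge1.$$

These tend to $(1-\varepsilon)/\varepsilon$ as $a\downarrow0$. If $(1+\Lambda)\varepsilon>1$, they are below $\Lambda$ for all sufficiently small $a$. This proves part 1.

For either action, the total variation distance is

$$|p_a(1\mid1,c)-p_a(1\mid-1,c)|=\frac{\lambda(1-a^2)}{1-\lambda^2a^2}.$$

It tends to zero as $a\uparrow1$. This proves part 2. ∎

### A.7 Proof of Non-identifiability with Deterministic Pseudo-States

We use the classical Riesz product computation [23]. Let $\mathcal C=\mathcal X=\mathbb T^2$, where $\mathbb T=\mathbb R/\mathbb Z$. Given $(s_0,s_1)\in\mathbb T^2$, define $s_{j+1}=3s_j-s_{j-1}$ and $\psi(s_0,s_1)=(s_2,s_3)$. This map is given by an integer matrix of determinant one, so it is an automorphism preserving the uniform law. Set

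$$p(y\mid x,c)=\prod_{i=1}^2\Big(1+\tfrac12\cos2\pi\big(y^{(i)}-c^{(i)}\big)\Big).$$

These mechanisms are smooth, positive, distinct and independent of $x$.

Condition on the times at which the action is redrawn. They divide any finite window into independent blocks, each starting with a uniform action. A block of $n$ frames, with scalar coordinates $y_0,\dots,y_{2n-1}$, has density

$$\int_{\mathbb T^2}\prod_{j=0}^{2n-1}\Big(1+\tfrac12\cos2\pi(y_j-s_j)\Big)\,ds_0\,ds_1.$$

In the expansion of the product, each term other than $1$ is a multiple of $\exp(2\pi i\sum_jk_js_j)$, where $k_j\in\{-1,0,1\}$ are not all zero.

The coefficients of $s_1$ in $s_0,s_1,s_2,\dots$ are $0,1,3,8,\dots$. Each after the first is more than twice its predecessor, and so exceeds the sum of all earlier ones. Hence $\sum_jk_js_j$ either has a nonzero coefficient of $s_1$ or equals $\pm s_0$. In both cases the term integrates to zero. The density is therefore $1$, which proves Proposition 1. ∎

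## B. Discussion of the Identification Results

### B.1 Distinct Mechanisms

Assumption A3 of [1] asks the law of $x_t$ given $(v_t,c_t)$ to distinguish all latent values. Since $x_t=g(v_t)$, this cannot hold when two actions are compatible with the same visual state. Our A4 instead compares transition laws, and our proofs do not use the identifiability statements of [1]. When A4 fails, Theorem 1 still identifies the process of mechanisms.

### B.2 Timescale Gap

A jointly continuous positive density on compact action and frame spaces always has a finite $\Lambda$, so sufficiently slow actions satisfy A3(a). For high-dimensional video, however, $\Lambda$ can be very large. Theorem 3 shows that a guarantee for shorter actions must use information beyond $\varepsilon$ and $\Lambda$.

All the results concern exact distributions of stationary first-order models. They do not show that the smoothness loss of HAL enforces A2.
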